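# Optimal Strong Simulators for Zeroth-Order Derivative Estimators over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong simulator drives diffusions from several initial states with one Brownian path. Jia, Ouyang, Pham and Zhou (2026) showed that, on a fixed horizon, it keeps the variances of zeroth-order derivative (ZOD) estimators bounded as the bandwidth $\epsilon$ tends to zero. A partial differential equation (PDE) does not determine its strong simulator, because different square roots of the diffusion matrix give different simulators. We ask which one is best when the horizon is long. For every elliptic operator with smooth periodic coefficients, the least worst-case variance achievable uniformly in the horizon has exact order $\epsilon^{-1}$ for the gradient and $\epsilon^{-3}$ for the Hessian. An explicit simulator with coalescing trajectories attains these orders. A smooth simulator with $d+1$ Brownian motions comes arbitrarily close to the exponents, and it also synchronizes uniformly elliptic dissipative diffusions on $\mathbb R^d$. The extra Brownian motion is necessary in general. Under negative Bakry–Émery curvature, every Lipschitz simulator with $d$ Brownian motions has the variance order of independent sampling after a time of order $\log(1/\epsilon)$.

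**Keywords:** strong simulators, zeroth-order derivative estimators, common random numbers, stochastic flows, synchronization

## 1. Introduction

Simulation-based methods for parabolic PDEs often need the gradient and Hessian of the solution. When the coefficients are hidden in a simulator, these derivatives can be estimated by comparing rewards along trajectories that start close to each other. The noise in this comparison depends on how the trajectories are coupled.

Jia et al. (2026) formalize this dependence through two data-generating mechanisms. A *weak* simulator returns independent trajectories, and the ZOD estimators of the gradient and Hessian then have variances of orders $\epsilon^{-2}$ and $\epsilon^{-4}$. A *strong* simulator solves a stochastic differential equation (SDE) from all queried states with a common Brownian motion. For smooth coefficients, both variances are then bounded by a constant depending on the horizon $T$.

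The law of a weak simulator is fixed by the PDE. A strong simulator involves a further choice: the PDE contains only the diffusion matrix $a$, while the SDE requires a matrix $\sigma$ with $\sigma\sigma^\top=a$. This choice leaves the law of each trajectory, and hence the ZOD bias, unchanged. It can nevertheless decide whether nearby trajectories merge or separate. This matters on long horizons, such as those of reinforcement learning.

In this paper we ask: *among all strong simulators of a given PDE, how much variance reduction can be retained uniformly in the horizon?* For periodic coefficients, the answer is exactly one power of $\epsilon$. Our contributions are the following.

- We construct a simulator with horizon-free variances $O(\epsilon^{-1})$ and $O(\epsilon^{-3})$ (Theorem 2 and Corollary 3). No simulator does better, however many Brownian motions it uses (Theorem 5).
- We show that one extra Brownian motion suffices to come arbitrarily close to these exponents, through an arbitrarily small uniform perturbation of a given simulator (Theorem 1). No convexity or smallness of the drift is required.
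- We show that $d$ Brownian motions do not suffice, even for the heat equation. Under negative curvature they lose all their advantage over a weak simulator, up to a constant factor, after a logarithmic time (Theorem 6).

### Related Literature

Common random numbers for finite differences are classical (Glasserman and Yao, 1992; L'Ecuyer and Perron, 1994). Lam et al. (2021) give minimax results for independent evaluations. Horizon-free bounds for pathwise sensitivities require a form of contractivity (Assaraf et al., 2018). Long and Zhao (2026) sharpen the contraction conditions in Jia et al. (2026), which depend on the operator and not on its simulator.

Without contractivity, the standard tool is reflection coupling (Lindvall and Rogers, 1986; Eberle, 2016). The closest variance bound that we know is that of Darshan et al. (2024), who gain one power of the perturbation size by a sticky coupling. These couplings steer one trajectory using the position of the other, so they are not strong simulators. In our constructions, each trajectory is a function of its own initial state and the seed alone.

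It is well known that a generator does not determine its flow (Baxendale, 1986; Elworthy et al., 1999). Stable flows with a prescribed generator are known in special geometries, such as spheres, flat tori and orthogonal groups (Baxendale, 1986; Liao, 1997). For finite Markov chains, choosing a synchronizing representation is related to road coloring (Trahtman, 2009; Yano and Yasutomi, 2011). To our knowledge, the constructions for general elliptic operators, the minimal number of Brownian motions and the optimal variance orders obtained here are new.

Several ingredients are borrowed. Stabilization by Itô noise is classical (Khasminskii, 2012), as is the deduction of synchronization from local stability and accessibility (see Flandoli et al., 2017). Splitting a multiple of the identity from $a$ follows Priola and Wang (2006). Coalescence under rough noise is studied by Harris (1984) and Le Jan and Raimond (2002). Our lower bound is a quantitative relative of the topological obstructions to moment stability in Elworthy and Rosenberg (1996). The curvature computation follows the coupling method of Kendall (1986).

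Section 2 formulates the problem. Section 3 constructs the simulators, and Section 4 establishes their optimality. Section 5 concludes. Proofs are in the appendix.

## 2. Problem Description and Preliminaries

Each step of the value iteration in Jia et al. (2026) solves a linear equation
$$
\partial_tv+\mathcal Lv+f(t,x)=0,\qquad v(T,\cdot)=g,\qquad \mathcal L=\tfrac12\operatorname{tr}(a\nabla^2)+b\cdot\nabla .
$$
Our $a$ is twice theirs. We use Euclidean and Frobenius norms, and consider two settings.

**Assumption P (periodic).** The state space is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the coefficients are smooth, and $a$ is positive definite.

**Assumption D (dissipative).** The state space is $\mathbb R^d$, the coefficients are Lipschitz, $a$ is bounded and uniformly positive definite, and $x\cdot b(x)\le C-c|x|^2$ for some $c,C>0$.

We write $\operatorname{dist}$ for the flat distance on the state space. Differences of trajectories on $\mathbb T^d$ refer to continuous lifts to $\mathbb R^d$.

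**Condition 1.** A *root* is a continuous $d\times m$ matrix function $\sigma$ on the state space, with $\sigma\sigma^\top=a$, for which
$$
dX_t^x=b(X_t^x)\,dt+\sigma(X_t^x)\,dW_t,\qquad X_0^x=x,
$$
has a pathwise unique strong solution for every $x$. Its *strong simulator* returns these solutions from any finite set of initial states, using one $m$-dimensional Brownian motion $W$ per query.

Jia et al. (2026) take $m=d$. Since $W$ is hidden, allowing $m>d$ changes nothing in the interface. The law of each $X^x$ depends only on $\mathcal L$, by uniqueness for the martingale problem.

Let $R^x=g(X_T^x)+\int_0^Tf(t,X_t^x)\,dt$, and let $Z\sim\mathcal N(0,I_d)$ be independent of $W$. The multi-point ZOD estimators are
$$
\hat g=\frac{Z}{2\epsilon}\big(R^{x+\epsilon Z}-R^{x-\epsilon Z}\big),\qquad
\hat h=\frac{ZZ^\top-I_d}{2\epsilon^2}\big(R^{x+\epsilon Z}+R^{x-\epsilon Z}-2R^x\big).
$$
Call $(f,g)$ *admissible* if $f$ is measurable, and $g$ and every $f(t,\cdot)$ are $1$-Lipschitz and bounded by $1$. For fixed $x$ and $0<\epsilon<1$, define
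$$
V_1^\sigma(\epsilon,T)=\sup_{f,g}\mathbb E|\hat g-\mathbb E\hat g|^2,\qquad
V_2^\sigma(\epsilon,T)=\sup_{f,g}\mathbb E|\hat h-\mathbb E\hat h|^2,
$$
where the suprema are over admissible pairs. Our problem is to minimize $\sup_TV_j^\sigma(\epsilon,T)$ over roots, for $j=1,2$.

## 3. Synchronizing Strong Simulators

### 3.1 One Additional Brownian Motion

Let $\sigma_0$ be any Lipschitz $d\times d$ root, for example $a^{1/2}$, and let $\lambda$ be a large integer. We introduce a small, rapidly oscillating vector field $w$.

Under Assumption P, take
$$
\psi(t)=1-\cos t,\qquad w_i(x)=\lambda^{-1/2}\big(\psi(\lambda x_i)+\psi(x_i)\big).
$$
Under Assumption D, take $w_i(x)=\lambda^{-1/2}\psi(\lambda x_i)$, where $\psi$ is a fixed smooth odd function with $\psi'<0$ on $(-2\pi,2\pi)$ and $\psi(t)=-2-\cos t$ for $t\ge3\pi/2$.

In both cases $\psi$ and its derivatives are bounded, $(\psi')^2+(\psi'')^2$ is bounded away from zero, and every solution of $\dot x=w(x)$ converges to $0$ in the state space. With $u=\sigma_0^{-1}w$, define the $d\times(d+1)$ matrix
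$$
\sigma_\lambda=\Big[\;\sigma_0(I_d-uu^\top)^{1/2},\;\;w\;\Big].\tag{3.1}
$$
Then $\sigma_\lambda\sigma_\lambda^\top=a$. This root is smooth if $\sigma_0$ is, and it converges uniformly to $[\sigma_0,0]$ as $\lambda\to\infty$.

**Theorem 1.** *Suppose Assumption P or D holds, and let $0<p<1$. For every sufficiently large $\lambda$, there are $c,C>0$ such that the simulator (3.1) satisfies*
$$
\mathbb E\big[1\wedge\operatorname{dist}(X_t^x,X_t^y)\big]\le C(1+|x|^2+|y|^2)\,e^{-ct}\operatorname{dist}(x,y)^p
$$
*for all $x,y$ and $t\ge0$. Under Assumption P the factor $1+|x|^2+|y|^2$ is omitted.*

The last column of (3.1) has a diagonal Jacobian of size $\sqrt\lambda$. It multiplies each coordinate of a small displacement by a positive martingale, whose moments of order $p<1$ decay. The correction in the other columns is quadratic in $w$, so its derivative stays bounded and cannot undo this decay.

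### 3.2 A Coalescing Simulator

To reach $p=1$ we use noise at all spatial scales. The natural parametrization $k:\mathbb T\to\mathbb R^2$ of the von Koch snowflake satisfies
$$
c\operatorname{dist}(s,t)^\alpha\le|k(s)-k(t)|\le C\operatorname{dist}(s,t)^\alpha,\qquad \alpha=\frac{\log3}{\log4}=0.792\ldots\tag{3.2}
$$
This is the basic example of the embeddings of Assouad (1983). Scale $k$ so that $|k|\le1/2$. The unit vector $\tilde k=(k,\sqrt{1-|k|^2})\in\mathbb R^3$ also satisfies (3.2).

Choose $\eta>0$ with $a\succeq2\eta^2I_d$, and consider
$$
dX_t=b(X_t)\,dt+(a(X_t)-\eta^2I_d)^{1/2}dW_t+\eta\sum_{i=1}^de_i\,\tilde k(X_{t,i})\cdot dB_t^{(i)},\tag{3.3}
$$
where $W$ is $d$-dimensional, each $B^{(i)}$ is three-dimensional, and all are independent. The generator is $\mathcal L$.

**Theorem 2.** *Under Assumption P, equation (3.3) has pathwise unique strong solutions, so it defines a root with $4d$ columns. There are $c,C>0$ such that*
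$$
\mathbb E\operatorname{dist}(X_t^x,X_t^y)\le Ce^{-ct}\operatorname{dist}(x,y)
$$
*for all $x,y$ and $t\ge0$. For each $x,y$, the two trajectories almost surely coincide in $\mathbb T^d$ after a finite time.*

**Corollary 3.** *For $j=1,2$, the simulator of Theorem 1 satisfies $\sup_TV_j^\sigma\le C\epsilon^{p-2j}$, and the simulator of Theorem 2 satisfies $\sup_TV_j^\sigma\le C\epsilon^{1-2j}$. Under Assumption D, the constant depends on $x$.*

## 4. Optimality Analysis

Assumption P is in force throughout this section.

### 4.1 From Separation to Variance

Write $X^\pm=X^{x\pm\epsilon Z}$. Let $N_r(T)$ count the integers $0\le k\le T-2$ such that $\operatorname{dist}(X_t^+,X_t^-)\ge r$ for some $t\in[k,k+1]$.

**Lemma 4.** *For $0<r\le1$, every root and $j=1,2$,*
$$
c_r\,\mathbb E\big[N_r(T);\,2\le|Z|\le3\big]-C\epsilon^{3/2}\le\epsilon^{2j}V_j^\sigma(\epsilon,T)\le C(1+T),
$$
*where $c_r,C>0$ depend only on $\mathcal L$ and $r$. The same bounds hold for a weak simulator.*

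Independent paths are separated with probability bounded below at all times $t\ge1$. A weak simulator therefore has variance of exact order $T\epsilon^{-2j}$ for large $T$.

### 4.2 A Lower Bound for All Simulators

By the Fredholm alternative, there is a smooth periodic map $\chi$ such that $\Phi(x)=x+\chi(x)$ makes $\mathcal L\Phi$ constant. These are the harmonic coordinates of periodic homogenization; we do not assume that $\Phi$ is injective. The mean of $D\Phi$ over $\mathbb T^d$ is $I_d$, so $D\Phi\ne0$ on a nonempty open set. If $b=0$, we may take $\Phi(x)=x$.

Put $A=D\Phi\,a\,D\Phi^\top$. For the quantitative part of the next theorem we use the following condition:
$$
\text{for each }\xi\ne0\text{ there are }y,v\text{ with }\det D\Phi(y)\ne0,\quad D\Phi(y)v=\xi,\quad\partial_vA(y)\ne0.\tag{4.1}
$$
When $b=0$, it says that there is no direction along which $a$ is constant everywhere.

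**Theorem 5.** *Suppose $D\Phi(x)\ne0$. There are $c,C,\epsilon_0>0$, depending only on $\mathcal L$ and $x$, such that the following hold for every root, $j=1,2$ and $\epsilon<\epsilon_0$.*

*(a) $\sup_TV_j^\sigma(\epsilon,T)\ge c\,\epsilon^{1-2j}$.*

*(b) If (4.1) holds, then $V_j^\sigma(\epsilon,T)\ge c\,\epsilon^{1-2j}$ for every $T\ge C\log(1/\epsilon)$.*

Together with Corollary 3, part (a) answers our question:
$$
\inf_\sigma\sup_TV_1^\sigma(\epsilon,T)\asymp\epsilon^{-1},\qquad
\inf_\sigma\sup_TV_2^\sigma(\epsilon,T)\asymp\epsilon^{-3}.
$$
The infima allow the simulator to depend on $\epsilon$, yet the single simulator (3.3) attains both orders.

Part (b) shows that a logarithmic horizon is already long. In particular, under (4.1), any bound on $V_1^\sigma$ that is uniform in $\epsilon$ must grow exponentially in $T$, whichever root is used.

With $n$ queries, balancing these variances against a squared bias $O(\epsilon^4)$ gives mean squared errors $O(n^{-4/5})$ and $O(n^{-4/7})$. The same calculation for a weak simulator gives $O((T/n)^{2/3})$ and $O((T/n)^{1/2})$.

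### 4.3 Are $d$ Brownian Motions Enough?

Give $\mathbb T^d$ the Riemannian metric $\mathfrak g=a^{-1}$, and write $\mathcal L=\frac12\Delta_{\mathfrak g}+\mathbf v$ for a vector field $\mathbf v$. The Bakry–Émery tensor is
$$
\operatorname{Ric}_{\mathcal L}(e,e)=\operatorname{Ric}(e,e)-2\langle\nabla_e\mathbf v,e\rangle_{\mathfrak g}.
$$

**Theorem 6.** *Let $d\ge2$, and let $\sigma$ be a $d\times d$ root.*

*(a) If $b=0$ and $a=s^2I_d$ for a positive scalar function $s$, then $\sup_TV_j^\sigma(\epsilon,T)=\infty$ for every $\epsilon$ and $j=1,2$.*

*(b) If $\operatorname{Ric}_{\mathcal L}$ is negative definite and $\sigma$ is Lipschitz, there are $c,C>0$, depending on $\mathcal L$ and $\sigma$, such that*
$$
cT\epsilon^{-2j}\le V_j^\sigma(\epsilon,T)\le CT\epsilon^{-2j},\qquad j=1,2,
$$
*for all small $\epsilon$ and all $T\ge C\log(1/\epsilon)$.*

Part (a) includes the heat equation. For the one-dimensional heat equation, the scalar roots are constant and preserve distances, so Lemma 4 gives the same conclusion. Thus the number $d+1$ in Theorem 1 is optimal in every dimension.

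The hypothesis of (b) is stable under small $C^2$ perturbations of the coefficients. On a closed manifold of dimension at least three, metrics of negative Ricci curvature exist and are $C^0$-dense among all metrics (Lohkamp, 1994, 1995). Hence, for $d\ge3$, part (b) applies to $\frac12\Delta_{\mathfrak g}$ for a $C^0$-dense set of diffusion matrices. Theorem 1 synchronizes each of these diffusions with one more Brownian motion.

## 5. Concluding Remarks

Strong simulators of the same PDE can differ as much as a strong simulator differs from a weak one. For periodic elliptic operators, the best choice removes the dependence on the horizon and saves exactly one power of the bandwidth. Building our simulators requires knowledge of $a$, but using them requires no knowledge of the coefficients.

The results have limits. We have not tracked the dependence of the constants on $d$, and the oscillations can increase the variance on short horizons. The lower bounds concern full-horizon ZOD estimators, so they do not cover estimators that substitute a learned value at an intermediate time. They also use periodicity: for an Ornstein–Uhlenbeck process, the constant root has gradient variance bounded uniformly in $\epsilon$ and $T$. We do not know whether a smooth root can always attain the exact orders.

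## Appendix A. Proof of Statements

Constants $c,C>0$ may change from line to line.

### A.1 Proof of Theorem 1

In Steps 1 and 2 the constants do not depend on $\lambda$. Write $X=X^x$, $Y=X^y$, and let $B$ be the last coordinate of $W$. Since $|u|\le C\lambda^{-1/2}$ and $\operatorname{Lip}(u)\le C\lambda^{1/2}$, the first $d$ columns of $\sigma_\lambda$ have Lipschitz constant at most $C$.

**Step 1: the oscillation is felt at all times.** Put $F=(\psi')^2$ and $h=\lambda^{-2}$. We claim that, for large $\lambda$,
$$
\mathbb E[F(\lambda X_{t,i})\mid\mathcal F_{t-h}]\ge c,\qquad t\ge h,\quad 1\le i\le d.\tag{A.1}
$$
Condition on $\mathcal F_{t-h}$. Let $\bar x$ be the image of $X_{t-h}$ under the time-$h$ flow of $b$, and let $M_s=\int_{t-h}^{t-h+s}\sigma_\lambda(X)\,dW$. Gronwall's inequality gives $\mathbb E|X_t-\bar x-M_h|\le Ch^{3/2}$.

The properties of $\psi$ imply $F''=2(\psi'')^2+2\psi'\psi'''\ge c-CF$. By Itô's formula and ellipticity, the function $\phi(s)=\mathbb EF(\lambda\bar x_i+\lambda M_{sh,i})$ satisfies $\phi'\ge c-C\phi$. Hence $\phi(1)\ge c$. As $F$ is Lipschitz, the left side of (A.1) is at least $\phi(1)-C\lambda^{-2}$, which proves the claim.

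**Step 2: local contraction.** For an integer $n$ to be chosen, put $t_0=2n/\lambda$ and $r=\lambda^{-3/2}$. Let $z=X-Y$. Since $\operatorname{Lip}(\sigma_\lambda)\le C\sqrt\lambda$,
$$
\mathbb E|z_t|^4\le C_n|z_0|^4,\qquad t\le t_0.\tag{A.2}
$$
Suppose $|z_0|\le r$. Let $H_t=\operatorname{diag}(\psi'(\lambda X_{t,i}))$, and let $\zeta$ solve $d\zeta=\sqrt\lambda H\zeta\,dB$ with $\zeta_0=z_0$. Taylor's formula gives
$$
|w(X)-w(Y)-\sqrt\lambda Hz|\le C|z|+C\lambda^{3/2}|z|^2.
$$
Using (A.2) and $\lambda^3|z_0|^2\le1$, we obtain
$$
\frac d{dt}\mathbb E|z-\zeta|^2\le C\lambda\,\mathbb E|z-\zeta|^2+C_n|z_0|^2.
$$
Thus $\mathbb E|z_{t_0}-\zeta_{t_0}|^2\le C_n\lambda^{-1}|z_0|^2$.

Fix $i$. Then $\zeta_{t_0,i}=z_{0,i}e^{M-Q/2}$, where now
$$
M=\sqrt\lambda\int_0^{t_0}\psi'(\lambda X_{t,i})\,dB_t,\qquad Q=\lambda\int_0^{t_0}F(\lambda X_{t,i})\,dt.
$$
Divide $[0,t_0]$ into $n\lambda$ blocks of length $2h$. Each contributes at most $C/\lambda$ to $Q$. By (A.1), its contribution has conditional mean at least $c/\lambda$ given the preceding blocks. Therefore
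$$
\mathbb Ee^{-pQ/2}\le(1-c/\lambda)^{n\lambda}\le e^{-cn}.
$$
Hölder's inequality and the identity
$$
e^{pM-pQ/2}=\big(e^{\sqrt pM-pQ/2}\big)^{\sqrt p}\big(e^{-pQ/2}\big)^{1-\sqrt p}
$$
now give $\mathbb E|\zeta_{t_0,i}|^p\le e^{-cn}|z_0|^p$. Choosing first $n$ and then $\lambda$ large, we conclude that
$$
\mathbb E|z_{t_0}|^p\le\big(de^{-cn}+C_n\lambda^{-p/2}\big)|z_0|^p\le\tfrac12|z_0|^p.\tag{A.3}
$$

**Step 3: every pair can be brought together.** Fix these $n$ and $\lambda$. Let $D(x,y)=1\wedge(\operatorname{dist}(x,y)/r)^p$, and let $\mathcal P$ be the time-$t_0$ transition operator of the pair. By (A.3), $\mathcal PD\le D/2$ when $\operatorname{dist}(x,y)\le r$. We show that $\mathcal PD(x,y)<1$ for every pair.

Fix $x,y$ and $\delta>0$. Choose $S$ such that the time-$S$ flow of $w$ brings $x,y$ within distance $\delta/2$. Add a constant drift $K$ to $B$ on $[0,S/K]$. After rescaling time, Gronwall's inequality shows that $(X_{S/K},Y_{S/K})$ converges in probability to the images under that flow as $K\to\infty$.

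By Girsanov's theorem, for some $K$ with $S/K\le t_0$, the event $\operatorname{dist}(X_{S/K},Y_{S/K})<\delta$ has positive probability without the added drift. On this event, (A.2) bounds the conditional mean of $D(X_{t_0},Y_{t_0})$ by $C(\delta/r)^p$. This is less than $1$ for small $\delta$.

The function $\mathcal PD$ is continuous. Consequently, on each compact set of pairs, $\mathcal PD\le(1-\gamma)D$ for some $\gamma>0$. Also $\mathcal PD\le D$ everywhere.

**Step 4: iteration.** Under Assumption P, iteration of Step 3 proves the theorem at multiples of $t_0$, since $1\wedge\operatorname{dist}\le D$. Estimate (A.2) covers intermediate times.

Under Assumption D we use a weighting as in Hairer et al. (2011). The function $V=|x|^2+|y|^2$ satisfies $\mathcal PV\le\theta V+K$ for some $\theta<1$ and $K>0$. Put $\tilde D=D^p(1+\beta V)^{1-p}$. Hölder's inequality gives
$$
\mathcal P\tilde D\le(\mathcal PD)^p(1+\beta\theta V+\beta K)^{1-p}.
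$$
On $\{V\le2K/(1-\theta)\}$, this is at most $(1-\gamma)^p(1+\beta K)^{1-p}\tilde D$. Choose $\beta>0$ so that this factor is less than one. On the complement, the ratio $(1+\beta\theta V+\beta K)/(1+\beta V)$ is bounded above by a constant less than one.

Thus $\mathcal P\tilde D\le(1-\gamma')\tilde D$ everywhere, for some $\gamma'>0$. Since $D\le\tilde D$, the theorem follows with exponent $p^2$. Running the proof with $\sqrt p$ in place of $p$ gives the stated exponent. ∎

### A.2 Proof of Theorem 2

Let $X,Y$ be any two solutions of (3.3) with the same Brownian motions and filtration. Put $\rho=\operatorname{dist}(X,Y)$. While $\rho$ is small, let $z$ be the shortest representative of $X-Y$. Its drift is $O(\rho)$. Its covariance rate is the sum of a positive semidefinite matrix of size $O(\rho^2)$ and $\operatorname{diag}(|n_i|^2)$, where
$$
n_i=\eta\big(\tilde k(X_i)-\tilde k(Y_i)\big),\qquad |n_i|\asymp|z_i|^\alpha.
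$$
Write $\mathcal GU$ for the drift of $U(z)$ in Itô's formula.

**Step 1: a Lyapunov function comparable to the distance.** Define
$$
\theta=\rho^{5/4},\qquad u_i=(z_i^2+\theta^2)^{1/2},\qquad U=\sum_{i=1}^du_i-\rho^{11/10}.
$$
For small $\rho>0$, the gradient of each $u_i$ is bounded, and
$$
\nabla^2u_i=\frac{(\theta e_i-z_i\nabla\theta)^{\otimes2}}{u_i^3}+\frac\theta{u_i}\nabla^2\theta
\preceq\frac{2\theta^2}{u_i^3}e_ie_i^\top+C\rho^{-3/4}I_d.
$$
Since $u_i\ge\max(|z_i|,\theta)$,
$$
\begin{aligned}
\mathcal Gu_i&\le C\rho+C(|z_i|^{2\alpha}+\rho^2)\theta^2u_i^{-3}+C\rho^{2\alpha-3/4}\\
&\le C\big(\rho+\theta^{2\alpha-1}+\rho^{3/4}+\rho^{2\alpha-3/4}\big)\le C\rho^{0.73}.
\end{aligned}
$$
The Hessian of $\rho^{11/10}$ is at least $c\rho^{-9/10}I_d$, and $\sum_i|z_i|^{2\alpha}\ge\rho^{2\alpha}$. Hence
$$
\mathcal G\rho^{11/10}\ge c\rho^{2\alpha-9/10}-C\rho^{11/10},\qquad 2\alpha-\tfrac9{10}<0.69.
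$$
There is therefore $r\in(0,1)$ such that
$$
\rho/2\le U\le C\rho,\qquad\mathcal GU\le-\rho^{0.7}\le-U\qquad(0<\rho\le r).\tag{A.4}
$$

**Step 2: the origin and uniqueness.** Multiply $U$ by a smooth cutoff that vanishes on $\{\rho\le\delta\}$ and equals one on $\{\rho\ge2\delta\}$. The additional terms in Itô's formula are $O(\delta^{2\alpha-1})$, which tends to zero with $\delta$. Thus $U(z_t)$ and $e^tU(z_t)$ are supermartingales until $\rho$ reaches $r$, even if $z$ visits the origin.

Taking $z_0=0$ proves pathwise uniqueness. Weak solutions exist because the coefficients are bounded and continuous. Weak existence and pathwise uniqueness imply strong existence (Yamada and Watanabe, 1971).

Put $c_0=r/4$. Define $D=\min(U,c_0)$ for $\rho<r$, and $D=c_0$ otherwise. Then $D\asymp\rho$, and $D=c_0$ for $\rho\ge r/2$. Splitting time at successive visits to $\rho=r/2$ and $\rho=r$ shows that $D_t$ is a supermartingale for all time.

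**Step 3: accessibility.** For any initial pair, choose lifts with $z_0\in[-\pi,\pi]^d$. Add to $B^{(i)}$ the drift
$$
-K\sin(z_i/2)\,n_i/|n_i|^2,
$$
interpreted as zero when $n_i=0$. It is bounded by $CK$, by (3.2), and it adds the drift $-K\sin(z_i/2)$ to $z_i$.

All other coefficients of $z$ are bounded. By Gronwall's inequality, as $K\to\infty$, $z_{S/K}$ converges in probability to the time-$S$ solution of $\dot z_i=-\sin(z_i/2)$, uniformly in the initial pair. Choose $S$ and then $K\ge S$ so large that $D_{S/K}\le c_0/2$ with probability at least $1/2$.

The Girsanov density has uniformly bounded second moment. By Cauchy–Schwarz, this event has probability at least some $2\gamma>0$ without the added drift. Hence $\mathbb ED_1\le(1-\gamma)c_0$ for every initial pair.

**Step 4: contraction and coalescence.** Let $\tau$ be the first time that $D=c_0$, and put
$$
I_1=\mathbb E[D_1;\tau>1],\qquad I_2=c_0\,\mathbb P(\tau\le1).
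$$
Step 2 gives $I_1\le e^{-1}D_0$ and $I_1+I_2\le D_0$. Applying Step 3 at $\tau$ yields
$$
\mathbb ED_2\le I_1+(1-\gamma)I_2\le(1-\gamma+\gamma e^{-1})D_0.
$$
Iteration proves the asserted estimate. It also shows that the supermartingale $D_t$ tends to zero almost surely.

Finally, (A.4) and concavity give $\mathcal GU^{0.3}\le-c$ on $\{0<\rho<r\}$. The pair therefore cannot remain in this set forever. Since $\rho_t\to0$, it reaches $\rho=0$, where it stays by uniqueness. ∎

### A.3 Proof of Corollary 3

Let $\delta_t=1\wedge\operatorname{dist}(X_t^y,X_t^{y'})$. For admissible rewards, Minkowski's inequality and $\delta_t^2\le\delta_t$ give
$$
\|R^y-R^{y'}\|_{L^2}\le2(\mathbb E\delta_T)^{1/2}+2\int_0^T(\mathbb E\delta_t)^{1/2}dt.
$$
Apply Theorem 1 or 2 with $y=x\pm\epsilon Z$ and $y'=x$, conditionally on $Z$. Both estimators are linear combinations of these reward differences, and all moments of $Z$ are finite. ∎

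### A.4 Proof of Lemma 4

The semigroup $P_t$ of $\mathcal L$ does not depend on the root. Theorem 1 with $p=3/4$ therefore gives
$$
|P_t\phi(y)-P_t\phi(y')|\le Ce^{-ct}\operatorname{dist}(y,y')^{3/4}
$$
for every $1$-Lipschitz $\phi$. Integrating in time bounds $|\mathbb ER^y-\mathbb ER^{y'}|$ by $C\operatorname{dist}(y,y')^{3/4}$. Thus the squared mean of the $j$th estimator is at most $C\epsilon^{3/2-2j}$. The same estimate gives exponential decay of covariances, so $\operatorname{Var}R^y\le C(1+T)$. The upper bound follows.

For the lower bound, let $\iota(y)=(\cos y_i,\sin y_i)_{i\le d}\in\mathbb R^{2d}$, and set
$$
J_1=\iota(X^+)-\iota(X^-),\qquad J_2=\iota(X^+)+\iota(X^-)-2\iota(X^x).
$$
We have $|J_1|\ge\frac2\pi\operatorname{dist}(X^+,X^-)$. Since $|\iota|^2=d$,
$$
|J_2|\ge2\sqrt d-\sqrt{4d-|J_1|^2}\ge\frac{|J_1|^2}{4\sqrt d}.
$$
When the distance is at least $r$, both norms are therefore at least $8\delta$, where $\delta=r^2/(8\pi^2\sqrt d)$.

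Choose $h\le1/2$ such that, after any stopping time, all three paths stay within $\delta$ of their current positions for time $2h$ with conditional probability at least $1/2$. This choice depends only on $\delta$ and the bounds for $a,b$.

Fix a nonzero smooth function $0\le\theta\le1$ supported in $(0,1)$. For each slot $[nh,(n+1)h]\subset[0,T]$, put
$$
\Delta_n=\int\theta(t/h-n)J_j(t)\,dt.
$$
Suppose the distance reaches $r$ during $[k,k+1]$, and start from the first such time. With conditional probability at least $1/2$, $J_j$ then changes by at most $4\delta$ during time $2h$. In that case some slot in $[k,k+2]$ has $|\Delta_n|\ge4\delta h\int\theta$. Each slot lies in at most two such intervals, so
$$
\sum_n\mathbb E[|\Delta_n|^2\mid Z]\ge c_r\,\mathbb E[N_r(T)\mid Z].
$$

Now take $g=0$ and the smooth admissible rewards
$$
f(t,y)=\iota_q(y)\sum_ns_n\theta(t/h-n),\qquad s_n\in\{-1,1\},\quad1\le q\le2d.
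$$
Average the second moment of the estimator over $q$ and over independent uniform signs $s_n$. The cross terms between slots vanish. On $\{2\le|Z|\le3\}$, both $|Z|$ and $|ZZ^\top-I_d|$ are at least $2$. Some choice of $q$ and signs therefore gives second moment at least
$$
c_r\epsilon^{-2j}\,\mathbb E[N_r(T);\,2\le|Z|\le3].
$$
Subtracting the squared mean finishes the proof. The argument applies unchanged to independent paths. ∎

We record one consequence. If, with positive probability, $2\le|Z|\le3$ and $\operatorname{dist}(X_t^+,X_t^-)\not\to0$, then the expectation in Lemma 4 tends to infinity with $T$ for some $r>0$. Hence
$$
\sup_TV_j^\sigma(\epsilon,T)<\infty\ \Longrightarrow\ \operatorname{dist}(X_t^+,X_t^-)\to0\text{ a.s. on }\{2\le|Z|\le3\}.\tag{A.5}
$$

### A.5 Proof of Theorem 5

Since $\mathcal L\Phi$ is constant, $z_t=\Phi(X_t^+)-\Phi(X_t^-)$ is a martingale given $Z$. For small $c>0$, the set $\{2\le|Z|\le3,\ |D\Phi(x)Z|\ge c\}$ has positive probability. Condition on $Z$ in this set, so that $|z_0|\asymp\epsilon$ for small $\epsilon$.

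For $r\le1$, let $\tau$ be the first time that $|X^+-X^-|=r$. Up to $\tau$, this norm equals the torus distance, and $|z|\le C_0:=r\operatorname{Lip}(\Phi)$.

**(a)** Take $r=1$. We may assume $\sup_TV_j^\sigma<\infty$. By (A.5), $z_t\to0$ on $\{\tau=\infty\}$. Optional stopping gives
$$
|z_0|=\big|\mathbb E[z_\tau;\tau<\infty]\big|\le C_0\,\mathbb P(\tau<\infty).
$$
Thus $\mathbb P(\tau<\infty)\ge c\epsilon$. Since $N_r(T)\ge\mathbf 1_{\{\tau\le T-2\}}$, Lemma 4 proves (a) as $T\to\infty$.

**(b)** It suffices to prove $\mathbb P(\tau\le C\log(1/\epsilon))\ge c\epsilon$ for some $r$ depending only on $\mathcal L$.

*Step 1: the martingale must fluctuate.* By (4.1), Taylor's formula and a finite cover of the unit sphere, there are $r\in(0,1)$ and $c>0$ with the following property. For each $\xi\ne0$ there is a ball $B_\xi\subset\mathbb T^d$ of radius $r$ such that
$$
y\in B_\xi,\quad|y-y'|\le r,\quad|\Phi(y)-\Phi(y')-\xi|\le r|\xi|
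\quad\Longrightarrow\quad|A(y)-A(y')|\ge c|\xi|.
$$
Write $\Sigma=D\Phi\,\sigma$. Since $\Sigma\Sigma^\top=A$ is bounded, the total quadratic variation rate of $z$ satisfies
$$
|\Sigma(X^+)-\Sigma(X^-)|^2\ge c|A(X^+)-A(X^-)|^2,
$$
with $c$ independent of the root.

Fix an integer $k$, and condition on $\mathcal F_k$ with $\tau>k$ and $z_k\ne0$. Let $\nu$ be the minimum of $k+1$, $\tau$, and the first time after $k$ at which $|z_t-z_k|=r|z_k|$. We claim that
$$
\mathbb E|z_\nu-z_k|^2+|z_k|^2\,\mathbb P(\tau\le k+1)\ge c|z_k|^2.\tag{A.6}
$$
Positivity and continuity of the transition density give $\mathbb P(X_t^+\in B_{z_k})\ge p_0>0$ for $t\in[k+\frac12,k+1]$. If $\mathbb P(\nu<k+1)\ge p_0/2$, then (A.6) follows from the definition of $\nu$. Otherwise $\mathbb P(X_t^+\in B_{z_k},\,t\le\nu)\ge p_0/2$ throughout that interval, and (A.6) follows from the bound on the quadratic variation.

*Step 2: a submartingale with a moving scale.* For $\ell>0$, define
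$$
\Psi_\ell(z)=\big(\sqrt{\ell+|z|}-\sqrt\ell\big)^2,\qquad
\omega_\ell(z)=\frac{|z|^2\sqrt\ell}{(\ell+|z|)^{3/2}}\le|z|.
$$
Direct calculation gives
$$
0\le\Psi_\ell\le\frac{|z|^2}{\ell+|z|},\qquad
\nabla^2\Psi_\ell\succeq\frac{\sqrt\ell}{2(\ell+|z|)^{3/2}}I_d,\qquad
0\le-\ell\,\partial_\ell\Psi_\ell\le\omega_\ell.\tag{A.7}
$$
Let $\ell_k=|z_0|e^{\gamma k}$, where $0<\gamma\le1$. Put $G_k=\Psi_{\ell_k}(z_k)$ on $\{\tau>k\}$, and $G_k=2C_0$ otherwise.

On $\{\tau>k\}$, convexity and optional stopping, followed by Taylor's formula and (A.6), give
$$
\begin{aligned}
\mathbb E[G_{k+1}\mid\mathcal F_k]
&\ge\mathbb E[\Psi_{\ell_{k+1}}(z_\nu)\mid\mathcal F_k]+C_0\,\mathbb P(\tau\le k+1\mid\mathcal F_k)\\
&\ge\Psi_{\ell_{k+1}}(z_k)+c\,\omega_{\ell_{k+1}}(z_k).
\end{aligned}
$$
The resulting bound is trivial if $z_k=0$. By the last inequality in (A.7), $\Psi_{\ell_k}-\Psi_{\ell_{k+1}}\le C\gamma\,\omega_{\ell_{k+1}}$. Hence $G$ is a submartingale for a small $\gamma$ independent of the root.

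Since $G_0\ge|z_0|/6$, it follows that
$$
|z_0|/6\le2C_0\,\mathbb P(\tau\le k)+C_0^2/\ell_k.
$$
The last term is at most $|z_0|/12$ for some $k\le C\log(1/\epsilon)$. This proves the required probability bound. ∎

### A.6 Proof of Theorem 6

Both parts use an algebraic observation. If $Q\in SO(d)$, $d\ge2$, and $s,s'>0$, then
$$
2\|sI_d-s'Q\|_{\mathrm{op}}^2\le|sI_d-s'Q|^2.\tag{A.8}
$$
Indeed, the singular values are $|s-s'e^{i\theta}|$, where $e^{i\theta}$ ranges over the eigenvalues of $Q$. If $Q=I_d$, they are all equal. Otherwise the largest comes from an eigenvalue other than $1$. It occurs at least twice, because nonreal eigenvalues come in conjugate pairs and $-1$ has even multiplicity.

**(a)** Write $\sigma=sO$ with $O$ orthogonal. By continuity, $\det O$ is constant. Hence $N=\sigma(X^+)-\sigma(X^-)$ satisfies $2\|N\|_{\mathrm{op}}^2\le|N|^2$.

For almost every $Z$, the difference $z=X^+-X^-$ starts outside $2\pi\mathbb Z^d$. Fix a lattice point $k$. Until $z$ hits $k$, the drift of $\log|z-k|$ is
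$$
\frac{|N|^2-2|N^\top e|^2}{2|z-k|^2}\ge0,\qquad e=\frac{z-k}{|z-k|}.
$$
A continuous local submartingale has a finite limit, almost surely, on the event that it is bounded above. Therefore $z$ neither hits $k$ nor converges to it. There are countably many lattice points, so the torus distance almost surely does not tend to zero. Now apply (A.5).

**(b)** Let $\rho$ be the Riemannian distance between nearby points $y,y'$. Let $e$ be the unit tangent of the geodesic joining them, and identify their tangent spaces by parallel transport along it. The columns $\sigma_k$ of $\sigma$ form an orthonormal frame.

Put $N=\sigma(y')-\sigma(y)$ under this identification. Then $|N|\le C\rho$. For small $\rho$ the two frames have the same orientation, so (A.8) gives $2|N^\top e|^2\le|N|^2$.

The generator of the pair is
$$
\mathcal GF=\tfrac12\sum_k\operatorname{Hess}F(\bar\sigma_k,\bar\sigma_k)+dF(\mathbf v(y),\mathbf v(y')),\qquad\bar\sigma_k=(\sigma_k(y),\sigma_k(y')).
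$$
Let $J_k$ be the Jacobi field with endpoint values $\sigma_k(y)$ and $\sigma_k(y')$, and let $\mathsf R$ be the curvature tensor. The second variation formula for the energy states that
$$
\operatorname{Hess}(\rho^2/2)(\bar\sigma_k,\bar\sigma_k)
=\rho\int_0^\rho\big(|J_k'|^2-\langle\mathsf R(J_k,e)e,J_k\rangle\big)\,dt.
$$
By Cauchy–Schwarz, $\rho\int_0^\rho|J_k'|^2\ge|Ne_k|^2$. The Jacobi equation gives $J_k=\sigma_k(y)+O(\rho)$. Summing over $k$ and adding the drift term, we obtain
$$
\mathcal G\rho^2\ge|N|^2-\rho^2\operatorname{Ric}_{\mathcal L}(e,e)-C\rho^3.
$$

The quadratic variation rate of $\rho$ is $|N^\top e|^2$. Choose $K>0$ with $\operatorname{Ric}_{\mathcal L}\le-K\mathfrak g$. For $\kappa>0$,
$$
\mathcal G\rho^{-\kappa}
=\frac\kappa2\rho^{-\kappa-2}\big((\kappa+2)|N^\top e|^2-\mathcal G\rho^2\big)
\le\frac\kappa2\rho^{-\kappa}(C\kappa+C\rho-K).
$$
Fix $\kappa$ small. Let $F$ be smooth and positive off the diagonal, and equal to $\rho^{-\kappa}$ near it. Then $\mathcal GF\le-cF+C$. Localization and Fatou's lemma give
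$$
\mathbb E[F(X_t^+,X_t^-)\mid Z]\le Ce^{-ct}\epsilon^{-\kappa}+C\qquad\text{on }\{2\le|Z|\le3\}
$$
for small $\epsilon$.

By Markov's inequality, there is $r>0$ such that the two paths are at least $r$ apart with conditional probability at least $1/2$ at every time $t\ge C\log(1/\epsilon)$. After increasing $C$, this gives $\mathbb E[N_r(T);\,2\le|Z|\le3]\ge cT$ for $T\ge C\log(1/\epsilon)$. Lemma 4 proves both bounds. ∎
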